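\documentclass[journal,onecolumn]{IEEEtran}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Rd}{\mathbb{R}^d}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\abs}[1]{\lvert #1 \rvert}
\newcommand{\norm}[1]{\lVert #1 \rVert}
\DeclareMathOperator{\Var}{Var}

\begin{document}

\title{Convergence of Differential Entropies of Independent Sums:\\
Entropy Power at a Fixed Scale and a Lindeberg Criterion}
\author{Claude}
\date{Autonomous unpublished manuscript}


\maketitle

\begin{abstract}
For a random variable $X$ and $r>0$, let $N_r(X)$ be the variance of
the Gaussian noise that passes as much information about a Gaussian
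input of variance $r^2$ as the additive noise $X$ does. We prove that
$N_r(X_1+\dots+X_n)\ge c\sum_k N_r(X_k)$ for arbitrary independent
summands, with an absolute constant $c>0$. Up to this constant, the
limits $r\to\infty$ and $r\to0$ are the entropy power inequality and
Stam's inequality. We use the inequality to pass from weak convergence
to entropy convergence. For real triangular arrays of independent
variables, we determine exactly which variances and entropies of the
summands make Lindeberg's condition imply the entropic central limit
theorem. Under Lindeberg's condition, the relative entropies to the
Gaussian vanish on all time windows if and only if their upper limits
have a common finite bound. For summands with third moments we prove an
entropic Berry--Esseen inequality with absolute constants, which gives
the optimal order of the entropy-dependent constant in the
third-moment bound of Bobkov, Chistyakov, and G\"otze. We also give a
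sufficient condition for entropy convergence to non-Gaussian limits
in~$\Rd$.
\end{abstract}

\begin{IEEEkeywords}
Differential entropy, weak convergence, entropy power inequality,
Lindeberg condition, Berry--Esseen bound.
\end{IEEEkeywords}

\section{Introduction}\label{sec:intro}

Suppose that sums $S_n=\sum_k X_{nk}$ of independent random variables
converge in distribution to $S$. What must be known about the
individual summands in order to conclude that
\begin{equation}\label{eq:goal}
  H(S_n)\to H(S),
\end{equation}
where $H$ denotes differential entropy?

Godavarti~\cite{G26}, continuing~\cite{GH04}, showed that convergent
densities have convergent entropies when the functions
$f_n\abs{\log f_n}$ are uniformly integrable and tight. That paper
names central limit approximations as an application and leaves weak
convergence untreated. For sums, the passage from weak convergence is
the main difficulty. The densities can be uniformly bounded, have
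variance one, and still oscillate enough to violate~\eqref{eq:goal}
(Example~\ref{ex:osc}).

The entropic approach to Lindeberg's theorem goes back to
Linnik~\cite{Linnik}. For a sequence of identically distributed
summands with finite variance, Barron~\cite{Barron} proved
that~\eqref{eq:goal} holds as soon as one of the entropies is finite.
Stable limits are treated in~\cite{BCGstable}, and sums perturbed by a
small noise in~\cite{BM}. For summands with different laws,
Johnson~\cite{Johnson} gave sufficient conditions of Lindeberg type,
and Yao and Yuan~\cite{YY} gave conditions that include a uniform
Poincar\'e inequality. The closest result to ours is due to Bobkov,
Chistyakov, and G\"otze~\cite{BCG}. If every summand has relative
entropy at most $D_0$ from the Gaussian family, they bound the relative
entropy of the sum by $C(D_0)L$, where $L$ is the third Lyapunov ratio.

Our results rest on an inequality for the quantity
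\[
  N_r(X)=\frac{r^2}{e^{2I(G;\,X+rG)}-1},
\]
where $G$ is an independent standard normal variable. The mutual
information here measures the entropy that $X$ lacks at scales
below~$r$. We show that $N_r$ is superadditive up to an absolute
constant. Rioul's mutual information inequality~\cite{Rioul} also
links the inequalities of Shannon and Stam, but for $n$ copies of $X$
it gives $N_{r\sqrt n}(X_1+\dots+X_n)\ge nN_r(X)$. The scale grows with
$n$, so that inequality does not show that fine structure disappears.
Ours keeps the scale fixed. Growth of entropy under convolution between
prescribed scales is also central to the work of Hochman~\cite{Hochman}
and Varj\'u~\cite{Varju} on self-similar measures. We know of no earlier
form of the inequality proved here.

\subsection*{Contributions}

\begin{enumerate}
\item \textbf{Superadditivity at a fixed scale}
  (Section~\ref{sec:main}): For all independent summands and all
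  $r>0$, $N_r(\sum X_k)\ge c\sum N_r(X_k)$. The same constant works in
  each direction of $\Rd$ (Theorem~\ref{thm:main}).

\item \textbf{Entropic Lindeberg criterion}
  (Sections~\ref{sec:conv} and~\ref{sec:exact}): Prescribe variances
  $\sigma_{nk}^2$, with row sums one and maximum tending to zero, and
  entropy powers $N_{nk}$. Lindeberg's condition
  implies~\eqref{eq:goal} for every real array with these data if and
  only if
  \begin{equation}\label{eq:criterion}
    \lim_{r\downarrow0}\ \liminf_{n\to\infty}\
    \sum_k\frac{N_{nk}}{\sigma_{nk}^2-N_{nk}+r^2}=\infty
  \end{equation}
  (Theorem~\ref{thm:exact}). There is a corresponding exact criterion
  when the truncation level in Lindeberg's condition is known.
  Theorem~\ref{thm:general} gives a sufficient condition for other
  limit laws.

\item \textbf{A zero--infinity law} (Section~\ref{sec:conv}): For an
  individual Lindeberg array, the limiting relative entropies over time
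  windows are either all zero or unbounded (Theorem~\ref{thm:windows}).

\item \textbf{Entropic Berry--Esseen bound} (Section~\ref{sec:BE}): We
  remove the uniform entropy hypothesis from the third-moment bound
  of~\cite{BCG}, so that some summands may be discrete
  (Theorem~\ref{thm:BE}). Under that hypothesis, the best $C(D_0)$ has
  order $e^{D_0}$ as $D_0\to\infty$.
\end{enumerate}

\section{Preliminaries}\label{sec:prelim}

\subsection{Notation}

Logarithms are natural. The letters $c,C$ denote positive absolute
constants that may change from line to line. The variable $G$ is
standard normal, independent of everything else, and $\gamma$ is its
density. We use $H(X)$ only when $\E\abs X^\beta<\infty$ for some
$\beta>0$, so that $H(X)<\infty$, and we put $H(X)=-\infty$ if $X$ has
no density. For real $X$ with variance $\sigma^2\in(0,\infty)$, let
\[
  N(X)=\frac{e^{2H(X)}}{2\pi e}\in[0,\sigma^2],\qquad
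  D(X)=\frac12\log\frac{\sigma^2}{N(X)} .
\]
Thus $D(X)$ is the least relative entropy of $X$ with respect to a
Gaussian law. Every sum of random variables has finitely many terms.

\subsection{Entropy power at a fixed scale}

\begin{definition}
Let $g(a)=1/(e^{2a}-1)$, with $g(\infty)=0$. For a random vector $X$ in
$\Rd$ and a vector $v\ne0$, set
\[
  I_v(X)=I(G;X+Gv)\in(0,\infty],\qquad
  N_v(X)=\abs v^2\,g(I_v(X)).
\]
For $d=1$ we take $v=r>0$.
\end{definition}

If $X$ is real with variance $\sigma^2$, then $I_r(X)=H(X+rG)-H(X)$ and
$N(X+rG)\le\sigma^2+r^2$. Hence
\begin{equation}\label{eq:basic}
  e^{-2I_r(X)}\ge\frac{N(X)}{\sigma^2+r^2},\qquad
  g(I_r(X))\ge\frac{N(X)}{\sigma^2-N(X)+r^2}.
\end{equation}
For such $X$, $N_r(X)\to N(X)$ as $r\to\infty$. If the Fisher
information $J(X)$ is finite, de~Bruijn's identity gives
$N_r(X)\to1/J(X)$ as $r\to0$. For Gaussian $X$, $N_r(X)=\sigma^2$ at
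every scale.

\begin{lemma}\label{lem:rules}
The following hold.
\begin{enumerate}
\item[(a)] $I_v(X+Y)\le I_v(X)$ if $Y$ is independent of $X$.
\item[(b)] If the law of $X$ is a mixture of laws $\mu_\omega$, then
  $I_v(X)\le\E I_v(\mu_\omega)$.
\item[(c)] For independent $X,V,V'$,
  \begin{gather*}
    I(V;X+V)\le I(V+V';X+V+V')\le I(V;X+V)+I(V';X+V'),\\
    I(V;X+V)\le I(V';X+V')+I(V;V+V').
  \end{gather*}
\item[(d)] For $M>0$, $I_{Mv}(X)\le\lceil M^2\rceil I_v(X)$ and
  $g(I_{Mv}(X))\ge c_M\,g(I_v(X))$, where $c_M>0$ depends only on $M$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (a) is data processing, and (b) is convexity of mutual information
in the channel. For (c), put $Y=X+V+V'$. The chain rule gives
\[
  I(V+V';Y)=I(V,V';Y)=I(V;Y)+I(V';X+V'),
\]
and the same identity with $V,V'$ exchanged. By data processing,
$I(V;Y)$ is at most $I(V;X+V)$ and at most $I(V;V+V')$. This proves
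(c). It follows that $I_{Mv}$ is nondecreasing and subadditive in
$M^2$, and that $I_{Mv}\le I_v+\frac12\log(1+M^2)$. For the last claim
of (d), use the multiplicative bound when $I_v\le1$ and the additive
bound otherwise.
\end{proof}

\begin{lemma}\label{lem:jensen}
If $A_k>0$ are independent and integrable and $\lambda\ge1$, then
\[
  \E\log\Bigl(1+\frac{\lambda}{\sum_k g(A_k)}\Bigr)
  \le\log\Bigl(1+\frac{\lambda}{\sum_k g(\E A_k)}\Bigr).
\]
\end{lemma}

\begin{proof}
Fix $b\ge0$ and write $z=e^{2a}>1$. The derivative of
$a\mapsto\log(1+\lambda/(b+g(a)))$ is
\[
  \frac{2\lambda}{\bigl(b+\lambda-(b+\lambda-1)/z\bigr)\bigl(b(z-1)+1\bigr)},
\]
which is nonincreasing in $z$. So the function is concave in each
variable separately. Apply Jensen's inequality to one variable at a
time.
\end{proof}

\subsection{Classical tools}

We use three known results.
\begin{enumerate}
\item[(T1)] If densities $f_n$ on $\Rd$ converge pointwise to a density
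  $f$, are uniformly bounded, and satisfy
  $\sup_n\int\abs x^\beta f_n<\infty$ for some $\beta>0$, then their
  entropies converge to the entropy of $f$, which is
  finite~\cite{GH04,G26}.
\item[(T2)] For independent real variables with finite variance and
  finite Fisher information, $1/J(\sum X_k)\ge\sum 1/J(X_k)$ and
  $I_1(X)\le J(X)/2$. These follow from Stam's inequality and
  de~Bruijn's identity~\cite{Stam}.
\item[(T3)] Let $S$ be a sum of independent centered real variables
  $X_k$, with $\Var S=1$ and $L=\sum\E\abs{X_k}^3$. Then
  $\abs{\E e^{i\theta S}-e^{-\theta^2/2}}\le16L\abs\theta^3e^{-\theta^2/3}$
  for $\abs\theta\le1/(4L)$~\cite[Ch.~V]{Petrov}, and
  $\abs{\Prob(S\le x)-\Prob(G\le x)}\le CL(1+\abs x)^{-3}$ for
  all~$x$~\cite{Bikelis}.
\end{enumerate}

The next estimates are standard in the study of concentration
functions; see~\cite{Petrov,Halasz}.

\begin{lemma}\label{lem:psi}
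Let $X_k$ be independent vectors in $\Rd$ with characteristic functions
$\varphi_k$. Put $\varphi=\prod\varphi_k$ and
$\psi=\sum(1-\abs{\varphi_k}^2)$. Then $\abs\varphi\le e^{-\psi/2}$,
and $\sqrt\psi$ is even and subadditive. For $s>0$ and any compact set
$Q$ of diameter at most $\ell$,
\begin{equation}\label{eq:cube}
  \int_Q e^{-s\psi}\le\int_{\abs\theta\le\ell}e^{-s\psi/4}.
\end{equation}
If $d=1$ and the $X_k$ are centered with total variance $V$, then
\begin{equation}\label{eq:psilow}
  \psi(\theta)\ge\frac{\theta^2}{3}\bigl(2V-8\Lambda(1/\abs\theta)\bigr),
  \qquad \Lambda(\rho):=\sum_k\E[X_k^2;\abs{X_k}>\rho].
\end{equation}
\end{lemma}

\begin{proof}
The first claim follows from $x\le e^{x-1}$. Let $\tilde X_k$ be the
difference of two independent copies of $X_k$. Then
$2\psi(\theta)=\sum\E\abs{1-e^{i\theta\cdot\tilde X_k}}^2$, and
Minkowski's inequality gives subadditivity. If $\theta_0$ minimizes
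$\psi$ on $Q$, then $\psi(\theta-\theta_0)\le4\psi(\theta)$ on $Q$,
which gives~\eqref{eq:cube}. For~\eqref{eq:psilow}, use
$1-\cos x\ge x^2/3$ on $[-2,2]$ and
$\E[\tilde X_k^2;\abs{\tilde X_k}>2\rho]\le8\E[X_k^2;\abs{X_k}>\rho]$.
\end{proof}

\section{The Fixed-Scale Inequality}\label{sec:main}

\begin{theorem}[Superadditivity at a fixed scale]\label{thm:main}
There is an absolute constant $c>0$ such that, for all $d$, all $v\ne0$
in $\Rd$, and all independent random vectors $X_1,\dots,X_n$ in $\Rd$
with sum $S$,
\[
  N_v(S)\ge c\sum_{k=1}^nN_v(X_k).
\]
Equivalently,
\begin{equation}\label{eq:main}
  I_v(S)\le\frac12\log\Bigl(1+\frac{C}{\sum_k g(I_v(X_k))}\Bigr).
\end{equation}
\end{theorem}

We work with $d=1$ until the last step. We first
prove~\eqref{eq:main} with an additive error, by reducing to uniform
laws and counting their large Fourier coefficients. That estimate lets
us split off smooth components from blocks of summands, and Stam's
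inequality then removes the error.

\subsection{Flat summands}

Call a law \emph{flat of size $R$} if it is uniform on a set of measure
$R>0$ and diameter at most one. Call a subset of $\R$ \emph{separated}
if its points are at mutual distance at least one. The next proof
adapts the sumset argument of Hal\'asz~\cite{Halasz}, counting
separated points in place of Lebesgue measure.

\begin{lemma}\label{lem:count}
Let $\varphi$ be the characteristic function of a flat law of size $R$.
If $\Theta\subset\{\abs\theta\ge1\}$ is separated and $q\ge2$, then
\[
  \sum_{\theta\in\Theta}\abs{\varphi(\theta)}^q\le\frac{C}{R\sqrt q}.
\]
\end{lemma}

\begin{proof}
Translate the law into $[-\frac12,\frac12]$. We have
$\abs{\varphi(\theta)}^2\le\int_\theta^{\theta+1}(2\abs\varphi^2+\abs{\varphi'}^2)$.
By Plancherel's theorem, every separated set $\Theta'$ therefore
satisfies
\begin{equation}\label{eq:sieve}
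  \sum_{\theta\in\Theta'}\abs{\varphi(\theta)}^2\le C/R.
\end{equation}
Let $u=(1-\abs\varphi^2)^{1/2}$, and let $\nu(s)+1$ be the largest
cardinality of a separated subset of $\{u\le s\}$.
By~\eqref{eq:sieve}, $\nu(1/2)\le C/R$.

If $x_0<\dots<x_i$ and $y_0<\dots<y_j$ are separated, then so are the
$i+j+1$ points
\[
  x_0+y_0<\dots<x_i+y_0<x_i+y_1<\dots<x_i+y_j.
\]
Since $u$ is subadditive, $\nu(s+t)\ge\nu(s)+\nu(t)$. Hence, for
$0<s\le1/2$,
\[
  \nu(s)\le\frac{\nu(1/2)}{\lfloor1/(2s)\rfloor}\le\frac{Cs}{R}.
\]
The set $\Theta\cup\{0\}$ is separated and $u(0)=0$, so at most
$\nu(s)$ points of $\Theta$ have $u\le s$. As
$\abs\varphi^q\le e^{-qu^2/2}$, the points with $u\le1/2$ contribute at
most
\[
  \int_0^\infty\frac{Cs}{R}\,qs\,e^{-qs^2/2}\,ds\le\frac C{R\sqrt q}.
\]
By~\eqref{eq:sieve}, the remaining points contribute at most
$(3/4)^{(q-2)/2}C/R\le C/(R\sqrt q)$.
\end{proof}

\begin{lemma}\label{lem:flat}
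Let $S$ be a sum of independent flat variables of sizes $R_k$, and let
$W=\sum R_k^2$. Then $I_1(S)\le C+\frac12\log(1+1/W)$.
\end{lemma}

\begin{proof}
If some $R_k^2>W/4$, then $I_1(S)\le I_1(X_k)\le C-\log R_k$ and we are
done. So assume that $q_k:=W/R_k^2\ge4$ for all $k$. Let $V=\Var S$.
The centered summands are bounded by one, so~\eqref{eq:psilow} gives
$\psi(\theta)\ge2V\theta^2/3$ for $\abs\theta\le1$.
By~\eqref{eq:cube},
\[
  \int_j^{j+1}\abs\varphi^{1/2}\le\frac{C}{\sqrt{1+V}}
  \qquad(j\in\mathbb Z).
\]
Let $\theta_j$ maximize $\abs\varphi$ on $[j,j+1]$. After omitting
$j=-1,0$, the points $\theta_j$ with $j$ of a given parity form a set
$\Theta$ as in Lemma~\ref{lem:count}. Since $\sum1/q_k=1$, H\"older's
inequality gives
\[
  \sum_{\theta\in\Theta}\abs{\varphi(\theta)}^{1/2}
  \le\prod_k\Bigl(\sum_{\theta\in\Theta}
     \abs{\varphi_k(\theta)}^{q_k/2}\Bigr)^{1/q_k}
  \le\frac C{\sqrt W}.
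\]
Thus the density $p$ of $S$ satisfies
\[
  \norm p_\infty
  \le\sum_j\abs{\varphi(\theta_j)}^{1/2}\int_j^{j+1}\abs\varphi^{1/2}
  \le\frac{C(1+W^{-1/2})}{\sqrt{1+V}}.
\]
Now $H(S)\ge-\log\norm p_\infty$ and
$H(S+G)\le\frac12\log(2\pi e(1+V))$. The variance cancels in the
difference.
\end{proof}

\subsection{Reduction to flat summands}

Every density is a mixture of uniform laws on its level sets, a
representation also used in layered quantization~\cite{HL}. Revealing
the level costs an amount of entropy that is not bounded. The next
lemma recovers this cost by choosing the better of two summands.

\begin{lemma}\label{lem:pair}
Let $X_1,X_2$ be independent with $I_1(X_1),I_1(X_2)\le a<\infty$. Then
the law of $X_1+X_2$ is a mixture of flat laws whose random size $R$
satisfies $\E\log(1/R)\le a+5$.
\end{lemma}

\begin{proof}
Consider one summand $X$. Let $U,U'$ be independent and uniform on
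$[0,1]$, and put $Y=X+U$. By Lemma~\ref{lem:rules}(c),
$I(U;Y)\le a+I(U;U+G)\le a+1$. So, given $Y$, the variable $X$ has a
density $f_Y$ on $[Y-1,Y]$, and $\log f_Y(X)$ is integrable with mean
$I(U;Y)$.

Put $T=U'f_Y(X)$. Given $(Y,T)$, the variable $X$ is uniform on
$\{f_Y>T\}$. Let $R'$ be the measure of this set, and write
\[
  \log R'=\xi-\eta,\qquad \xi=-\log T,\qquad \eta=-\log(R'T).
\]
Here $\E\xi=1-I(U;Y)\ge-a$, and $\eta\ge0$ by Markov's inequality.
Given $Y$, the density of $T$ at $t$ is the measure of $\{f_Y>t\}$.
Hence $R'T$ is the conditional density of $\xi$ at its observed value.
With $s=\E\abs{\xi-\E\xi}$, the maximum entropy property of the Laplace
law gives
\[
  \E\eta=H(\xi\mid Y)\le H(\xi)\le\log(2es).
\]

Perform this construction independently for $X_1$ and $X_2$, and put
$R=\max(R_1',R_2')$ and $s=\max(s_1,s_2)$. By Jensen's inequality,
$\E\max_i(\xi_i-\E\xi_i)\ge\max_i\E(\xi_i-\E\xi_i)^+=s/2$. Therefore
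\[
  \E\log R\ge-a+s/2-2\log(2es)\ge-a-5.
\]
Condition on $(Y_1,T_1,Y_2,T_2)$ and on the value of the summand with
the smaller set, choosing $X_2$ in a tie. The sum is then flat of
size~$R$.
\end{proof}

\begin{lemma}\label{lem:coarse}
For independent real $X_k$ with sum $S$ and any $r>0$,
\[
  I_r(S)\le C+\frac12\log\Bigl(1+\frac1{\sum_ke^{-2I_r(X_k)}}\Bigr).
\]
\end{lemma}

\begin{proof}
By scaling take $r=1$. Discard the summands with $I_1=\infty$, order
the others so that $a_k=I_1(X_k)$ is nondecreasing, and let
$\kappa=\sum e^{-2a_k}$. If $e^{-2a_1}\ge\kappa/2$, use
$I_1(S)\le a_1$. Otherwise $\sum_je^{-2a_{2j}}\ge\kappa/4$.

Apply Lemma~\ref{lem:pair} to each pair $X_{2j-1},X_{2j}$, obtaining
independent sizes $R_j$. For $A_j=\log(2/R_j)$ we have
$g(A_j)\le R_j^2$ and $g(\E A_j)\ge e^{-2a_{2j}-12}$.
Lemmas~\ref{lem:rules}(a),(b), \ref{lem:flat} and~\ref{lem:jensen} give
\[
  I_1(S)\le C+\tfrac12\E\log\Bigl(1+\frac1{\sum_j g(A_j)}\Bigr)
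  \le C+\tfrac12\log\Bigl(1+\frac{4e^{12}}\kappa\Bigr).\qedhere
\]
\end{proof}

\subsection{Extracting a smooth component}

Let $B$ have density $2\cos^2(\pi x)$ on $[-\frac12,\frac12]$, so that
$J(B)=4\pi^2$. Splitting off regular components of summands is a
classical device in local limit theorems~\cite{Prokhorov}. We need a
version that is uniform over all laws with bounded $I_r$.

\begin{lemma}\label{lem:bump}
For every $a<\infty$ there are $m\in\mathbb N$ and $\zeta>0$ with the
following property. If $Y_1,\dots,Y_m$ are independent and
$I_r(Y_j)\le a$ for all $j$, then the law of $\sum Y_j$ equals
\[
  \zeta\,\bigl(\mu*\mathrm{law}(rB)\bigr)+(1-\zeta)\,\mu'
\]
for some probability measures $\mu,\mu'$.
\end{lemma}

\begin{proof}
Take $r=1$, $m=2\ell$ and $\rho=e^{-2(a+5)}$. Apply
Lemma~\ref{lem:pair} to $\ell$ pairs. By Markov's inequality, with
probability at least $2^{-\ell}$ all the sizes are at least $\rho$.

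Consider any sum of $\ell$ independent centered flat variables of such
sizes. Its variance $V$ lies in $[\ell\rho^2/12,\ell/4]$, and its
Lyapunov ratio is at most $V^{-1/2}$. Lemma~\ref{lem:count}, with a
one-point set $\Theta$ and large $q$, gives
$\abs{\varphi_j(\theta)}\le1-\delta$ for $\abs\theta\ge1$, where
$\delta>0$ depends only on $\rho$. Hence
\[
  \abs{\varphi(\theta)}\le e^{-V\theta^2/3}\quad(\abs\theta\le1),\qquad
  \int_{\abs\theta\ge1}\abs\varphi\le(1-\delta)^{\ell-2}\,\frac{2\pi}\rho ,
\]
by Lemma~\ref{lem:psi} and by Plancherel's theorem for two of the
factors. With (T3) and Fourier inversion, the density $p$ of the sum
satisfies $\sup_x\abs{\sqrt V p(x\sqrt V)-\gamma(x)}\to0$ as
$\ell\to\infty$, uniformly over all such sums.

Fix $\ell$, depending only on $a$, so that $V\ge1$ and
$p\ge0.3/\sqrt\ell$ on $[-\frac12,\frac12]$. Then $p$ dominates
$0.15/\sqrt\ell$ times the density of $B$. Undo the centering, average
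over the mixture, and take $\zeta=0.15\cdot2^{-\ell}/\sqrt\ell$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

First let $d=1$ and, by scaling, $v=1$. Put $K=\sum g(I_1(X_k))$. If
$K\le4$, then $\sum e^{-2I_1(X_k)}\ge K/5$, and~\eqref{eq:main} follows
from Lemma~\ref{lem:coarse}. For $K>4$ it suffices to prove
$I_1(S)\le C/K$.

\medskip\noindent
\textbf{Blocks.}\; Give $X_k$ the weight $g(I_1(X_k))$. Each summand of
weight at least one forms a block by itself. Collect the other summands
into blocks of total weight in $[1,2)$, and discard a remainder of
weight less than one. Let $Y_j$ be the block sums, with weights
$w_1\ge w_2\ge\dots\ge1$. Then $\sum w_j\ge K-1$ and
\[
  I_1(Y_j)\le C/w_j .
\]
For a single summand this follows from the definition of $g$, and for
the other blocks from Lemma~\ref{lem:coarse}. By
Lemma~\ref{lem:rules}(d), there is an absolute constant $a$ such that
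$I_r(Y_j)\le a$ whenever $r^2\le w_j$. Take $m$ and $\zeta$ from
Lemma~\ref{lem:bump}. If $w_1\ge K/(4m)$, then
$I_1(S)\le I_1(Y_1)\le C/K$. So assume $w_1<K/(4m)$.

\medskip\noindent
\textbf{Smoothing.}\; Set $Y_1$ aside and divide $Y_2,Y_3,\dots$ into
consecutive groups of $m$, discarding an incomplete last group. The
least weight in group $i$ is $t_i=w_{im+1}$, and
\[
  \sum_it_i\ge\frac1m\sum_{j>m}w_j\ge\frac{K-1-mw_1}{m}\ge\frac K{2m}.
\]
Apply Lemma~\ref{lem:bump} to group $i$ with $r=\sqrt{t_i}$. We obtain
independent Bernoulli$(\zeta)$ variables $\varepsilon_i$ such that,
given these variables, $S$ is distributed as the sum of three
independent terms: $Y_1$, $\sum\varepsilon_i\sqrt{t_i}B_i$, and a
remainder. Here the $B_i$ are independent copies of $B$.

Let $T=\sum\varepsilon_it_i$. By (T2) and Lemma~\ref{lem:rules}(a), the
conditional value of $I_1(S)$ is at most $\min\{2\pi^2/T,\ C/w_1\}$.
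Since $\E T\ge cK$ and $\Var T\le w_1\E T$, Chebyshev's inequality
gives $\Prob(T<\E T/2)\le Cw_1/K$. By Lemma~\ref{lem:rules}(b),
\[
  I_1(S)\le\frac{4\pi^2}{\E T}+\frac{Cw_1}K\cdot\frac C{w_1}\le\frac CK .
\]

\medskip\noindent
\textbf{Higher dimensions.}\; Rotate and scale so that $v=e_1$, and
discard the summands with $I_v=\infty$. Condition on the last $d-1$
coordinates of every $X_k$. Let $A_k$ be the value of $I_1$ at the
conditional law of the first coordinate. The $A_k$ are independent, and
$\E A_k=I_v(X_k)$ by the chain rule. Lemma~\ref{lem:rules}(b), the case
$d=1$, and Lemma~\ref{lem:jensen} give~\eqref{eq:main} with the same
constant $C\ge1$. \qed

\section{From Weak Convergence to Entropy Convergence}\label{sec:conv}

An \emph{array} is a family $X_{nk}$ that is independent within each
row~$n$. We write $S_n=\sum_kX_{nk}$, and $\varphi_n,\psi_n$ for the
functions $\varphi,\psi$ of Lemma~\ref{lem:psi} in row~$n$.
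Table~\ref{tab:roadmap} lists the criteria that follow from
Theorem~\ref{thm:main}.

\begin{table}[ht]
\centering
\caption{Criteria for entropy convergence of independent sums.}
\label{tab:roadmap}
\begin{tabular}{@{}lll@{}}
\toprule
Setting & Condition & Reference\\
\midrule
Weak limit in $\Rd$, moment bound, and~\eqref{eq:spread}
  & \eqref{eq:fine} & Thm.~\ref{thm:general}\\
Lindeberg array & \eqref{eq:criterion} & Thm.~\ref{thm:exact}\\
Lindeberg scale $r_n$ & $K_n(r_n)\to\infty$
  & Thms.~\ref{thm:lind}, \ref{thm:exact}\\
Uniformly bounded sequence & $\sum_kN(X_k)=\infty$
  & Cor.~\ref{cor:bounded}\\
All windows of a Lindeberg array & $\sup_Q\Delta(Q)<\infty$
  & Thm.~\ref{thm:windows}\\
\bottomrule
\end{tabular}
\end{table}

\subsection{General limits}

\begin{theorem}\label{thm:general}
Let an array in $\Rd$ satisfy $S_n\to S$ in distribution and
$\sup_n\E\abs{S_n}^\beta<\infty$ for some $\beta>0$. Suppose that there
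are $a,b,\alpha>0$ and positive $r_n\to0$ such that, for large $n$,
\begin{equation}\label{eq:spread}
  \psi_n(\theta)\ge a\abs\theta^\alpha-b
  \qquad(\abs\theta\le1/r_n),
\end{equation}
and such that for each coordinate vector $e_i$,
\begin{equation}\label{eq:fine}
  r_n^{-2}\sum_kN_{r_ne_i}(X_{nk})\to\infty .
\end{equation}
Then $H(S)$ is finite and $H(S_n)\to H(S)$.
\end{theorem}

\begin{proof}
By Theorem~\ref{thm:main}, $I_{r_ne_i}(S_n)\to0$. By
Lemma~\ref{lem:rules}(d), we can choose $M_n\to\infty$ so slowly that
$s_n=M_nr_n\to0$ and $I_{s_ne_i}(S_n)\to0$ for every~$i$. Let
$Y_n=S_n+s_n\mathbf G$, where $\mathbf G$ is an independent standard
normal vector. Lemma~\ref{lem:rules}(c) gives
\[
  0\le H(Y_n)-H(S_n)=I(\mathbf G;Y_n)\le\sum_iI_{s_ne_i}(S_n)\to0.
\]

The characteristic function of $Y_n$ is
$\varphi_n(\theta)e^{-s_n^2\abs\theta^2/2}$. It converges pointwise to
that of $S$, and on $\{\abs\theta\le1/r_n\}$ it is dominated by
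$e^{(b-a\abs\theta^\alpha)/2}$. Tile $\Rd$ by cubes $Q$ of diameter
one. By~\eqref{eq:cube} and~\eqref{eq:spread}, the integrals of
$\abs{\varphi_n}$ over the cubes $Q/r_n$ have a bound $A$ independent
of $n$ and $Q$. Hence
\[
  \int_{\abs\theta>1/r_n}\abs{\varphi_n(\theta)}
     e^{-s_n^2\abs\theta^2/2}\,d\theta
  \le A\sum_Q\ \sup_{u\in Q,\ \abs u>1}e^{-M_n^2\abs u^2/2}\to0,
\]
where an empty supremum is zero. So these characteristic functions
converge in $L^1$, and the densities of $Y_n$ converge uniformly to a
bounded density of $S$. By (T1), $H(Y_n)\to H(S)$.
\end{proof}

\begin{example}[Heavy tails]
Let $X_k$ be independent real variables with
$1-\abs{\E e^{i\theta X_k}}^2\ge a\abs\theta^\alpha$ for
$\abs\theta\le1$ and all $k$. Suppose that
$S_n=n^{-1/\alpha}(X_1+\dots+X_n)-b_n$ converges in distribution and
has a bounded moment of some positive order. Taking
$r_n=n^{-1/\alpha}$ shows that the entropies converge whenever
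$\sum_ke^{-2I_1(X_k)}=\infty$.
\end{example}

\subsection{Lindeberg arrays}

From now on the summands are real and centered, with positive variances
$\sigma_{nk}^2$ and $\sum_k\sigma_{nk}^2=1$. Put $N_{nk}=N(X_{nk})$ and
\[
  \Lambda_n(\rho)=\sum_k\E[X_{nk}^2;\abs{X_{nk}}>\rho],\qquad
  K_n(r)=\sum_k\frac{N_{nk}}{\sigma_{nk}^2-N_{nk}+r^2}.
\]
Lindeberg's condition says that $\Lambda_n(\rho)\to0$ for each
$\rho>0$. It implies $S_n\to G$ in distribution, and~\eqref{eq:goal}
then means $D(S_n)\to0$.

\begin{definition}
A positive sequence $r_n\to0$ is a \emph{Lindeberg scale} of the array
if $\lim_{M\to\infty}\limsup_n\Lambda_n(Mr_n)=0$.
\end{definition}

By a diagonal argument, an array has a Lindeberg scale exactly when it
satisfies Lindeberg's condition.

\begin{theorem}[Entropic Lindeberg theorem]\label{thm:lind}
If $r_n$ is a Lindeberg scale and $K_n(r_n)\to\infty$, then
$D(S_n)\to0$.
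\end{theorem}

\begin{proof}
Choose $M\ge1$ with $\Lambda_n(Mr_n)\le1/8$ for large $n$.
By~\eqref{eq:psilow}, $\psi_n(\theta)\ge\theta^2/3$ for
$\abs\theta\le1/(Mr_n)$. Also $K_n(Mr_n)\ge K_n(r_n)/M^2\to\infty$.
By~\eqref{eq:basic}, Theorem~\ref{thm:general} applies at the
scale~$Mr_n$.
\end{proof}

For uniformly bounded summands, the classical central limit theorem
holds when the variances have a divergent sum. In the entropic version,
entropy powers take the place of variances.

\begin{corollary}\label{cor:bounded}
Let $X_1,X_2,\dots$ be independent, nondegenerate and uniformly
bounded. If $\sum_ke^{2H(X_k)}=\infty$, then $D(X_1+\dots+X_n)\to0$.
\end{corollary}

\begin{proof}
Center and scale so that $\abs{X_k}\le1$. The variance $V_n$ of the
$n$th sum is at least $\sum_{k\le n}N(X_k)$, so it tends to infinity.
The array $X_k/\sqrt{V_n}$ has the Lindeberg scale $r_n=V_n^{-1/2}$,
and $K_n(r_n)\ge\frac12\sum_{k\le n}N(X_k)$.
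\end{proof}

Theorem~\ref{thm:lind} also recovers Barron's theorem~\cite{Barron}. If
the summands are identically distributed and the sum of $m$ of them has
finite entropy, group them into blocks of $m$. Then $r_n=n^{-1/2}$ is a
Lindeberg scale and $K_n(r_n)$ grows linearly.

\subsection{A zero--infinity law}

For a window $Q=(s,t]\subset(0,1]$ of length $\abs Q>0$, let $S_n(Q)$
be the sum of those $X_{nk}$ for which
$\sum_{j\le k}\sigma_{nj}^2\in Q$. Put $\Delta(Q)=\limsup_nD(S_n(Q))$.

\begin{theorem}\label{thm:windows}
For an array satisfying Lindeberg's condition, the following are
equivalent:
\begin{enumerate}
\item[(i)] $\Delta(Q)=0$ for every window $Q$;
\item[(ii)] $\sup_Q\Delta(Q)<\infty$;
\item[(iii)] $\liminf_{t\downarrow0}\ t\sup_{\abs Q=t}e^{2\Delta(Q)}=0$.
\end{enumerate}
\end{theorem}

\begin{proof}
Only (iii)$\Rightarrow$(i) needs proof. For every window,
$\Var S_n(Q)\to\abs Q$ and $S_n(Q)$ is asymptotically normal. For fixed
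$r>0$, (T1) gives $D(S_n(Q)+rG)\to0$. Since
$D(X)\le D(X+rG)+I_r(X)$, we get
$\Delta(Q)\le\limsup_nI_r(S_n(Q))$.

Take $t<\abs Q$ and $r=\sqrt t$. The window $Q$ contains
$\lfloor\abs Q/t\rfloor$ disjoint windows $Q'$ of length $t$.
By~\eqref{eq:basic}, each satisfies
$\liminf_ng(I_r(S_n(Q')))\ge\frac12e^{-2\Delta(Q')}$.
Theorem~\ref{thm:main} gives
\[
  \Delta(Q)\le\frac12\log\Bigl(1+\frac{C}{\lfloor\abs Q/t\rfloor}
     \sup_{\abs{Q'}=t}e^{2\Delta(Q')}\Bigr).
\]
Let $t\to0$ along a sequence supplied by (iii).
\end{proof}

\section{An Entropic Berry--Esseen Bound}\label{sec:BE}

\begin{theorem}\label{thm:BE}
Let $X_k$ be independent, real and centered, with variances
$\sigma_k^2>0$ summing to one and $L=\sum\E\abs{X_k}^3<\infty$. Put
$S=\sum X_k$ and $\kappa=\sum_kN(X_k)/(\sigma_k^2+L^2)$. Then
\begin{equation}\label{eq:BE}
  D(S)\le CL+\frac12\log\Bigl(1+\frac{Ce^{-c\kappa}}{\kappa}\Bigr).
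\end{equation}
\end{theorem}

\begin{proof}
\textbf{Step 1: a rough bound.}\; Let $S_0$ be a subsum of variance at
least $1/2$. Let $\varphi_0$ be its characteristic function and
$\kappa_0$ its share of $\kappa$. Since $\Lambda(\rho)\le L/\rho$, its
function $\psi$ is at least $\theta^2/6$ for $\abs\theta\le1/(16L)$.
By~\eqref{eq:cube},
\begin{equation}\label{eq:interval}
  \int_Q\abs{\varphi_0}\le C
  \quad\text{for every interval $Q$ of length $1/L$.}
\end{equation}
So the density of $S_0+LG$ is bounded by $C$. With
Lemma~\ref{lem:coarse} and~\eqref{eq:basic},
\begin{equation}\label{eq:rough}
  H(S_0)=H(S_0+LG)-I_L(S_0)\ge-C-\tfrac12\log(1+1/\kappa_0).
\end{equation}
Taking $S_0=S$ proves~\eqref{eq:BE} when $\kappa$ is bounded above, or
$L$ is bounded below, by an absolute constant. It remains to show that
$D(S)\le C(L+e^{-c\kappa})$ for large $\kappa$ and small~$L$.

\medskip\noindent
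\textbf{Step 2: approximation in $L^2$.}\; Each term of $\kappa$ is at
most one. So we can write $S=S_0+S_1$, where each subsum carries at
least $\kappa/3$ and $\Var S_0\ge1/2$. By~\eqref{eq:rough},
$H(S_0)\ge-C$.

Form blocks inside $S_1$, each carrying between $1$ and $2$ of
$\kappa$. By Lemma~\ref{lem:coarse}, their sums have $I_L\le C$.
Lemma~\ref{lem:bump} then provides $\ell\ge c\kappa$ groups, each of
which independently contains a summand $LB$ with probability $\zeta$.
Let $b$ be the probability that fewer than $\zeta\ell/2$ groups do so.
By Hoeffding's inequality, $b\le e^{-c\kappa}$. Write the density of
$S$ as $p+p'$, where $p'$ is the contribution of this event. The
Fourier transforms satisfy
\[
  \abs{\widehat{p'}}\le b\abs{\varphi_0},\qquad
  \abs{\hat p(\theta)}\le\abs{\varphi_0(\theta)}\,
     \abs{\E e^{iL\theta B}}^{\zeta\ell/2}.
\]
For $\abs u\ge1/4$ we have $\abs{\E e^{iuB}}\le\min\{1-c,\ C/u^2\}$.
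Together with~\eqref{eq:interval}, this gives
$\int_{\abs\theta>1/(4L)}\abs{\hat p}^2\le Ce^{-c\kappa}$. On
$\{\abs\theta\le1/(4L)\}$ use (T3), the bound on $\widehat{p'}$,
and~\eqref{eq:interval}. By Plancherel's theorem, for a small enough
$c$,
\[
  \norm{p-\gamma}_2\le C\eta,\qquad b\le\eta^2,\qquad
  \text{where }\eta=L+e^{-c\kappa}.
\]

\medskip\noindent
\textbf{Step 3: entropy.}\; We treat the center and the tails
separately, as in~\cite{BCG}. Since $\eta$ is small, there is $T\ge1$
with $\gamma(T)=\eta$. Put $q=\max(\gamma,\eta)$. The density $p'/b$ is
a convolution with the law of $S_0$, so its entropy is at least $-C$.
Concavity of entropy gives $H(S)\ge-\int p\log p-Cb$. Moreover,
\[
  H(G)=\int(p+p')\log\frac1\gamma,\qquad
  \log\frac1\gamma=\log\frac1q+\frac{(x^2-T^2)^+}2 .
\]
Therefore
\begin{equation}\label{eq:three}
  D(S)\le\int p\log\frac pq+b\Bigl(C+\log\frac1\eta\Bigr)
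     +\frac12\E(S^2-T^2)^+ .
\end{equation}
On $\{\abs x\le T\}$ we have $p\log(p/q)\le(p-\gamma)^2/\eta+p-\gamma$.
On $\{\abs x>T\}$ we have
$p\log(p/q)\le p^2/\eta\le2(p-\gamma)^2/\eta+2\gamma$. Hence the first
term of~\eqref{eq:three} is at most
\[
  2\norm{p-\gamma}_2^2/\eta+3\,\Prob(\abs G>T)\le C\eta.
\]
The second term is at most $C\eta$ because $b\le\eta^2$. By (T3),
\[
  \E(S^2-T^2)^+=\int_T^\infty2x\,\Prob(\abs S>x)\,dx
  \le\int_T^\infty\Bigl(4\gamma(x)+\frac{CL}{x^2}\Bigr)dx\le C\eta.\qedhere
\]
\end{proof}

\begin{corollary}[cf.~\cite{BCG}]\label{cor:BCG}
If in addition $D(X_k)\le D_0$ for all $k$, then
\[
  D(S)\le\log\bigl(1+Ce^{D_0}L\bigr)\le Ce^{D_0}L .
\]
\end{corollary}

\begin{proof}
For $L>1$, the entropy power inequality~\cite{Stam} gives
$D(S)\le D_0$. Let $L\le1$. Since $\sum\sigma_k^3\le L$, the summands
with $\sigma_k\le2L$ carry at least half of the variance. Thus
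$\kappa\ge e^{-2D_0}/(10L^2)$, and~\eqref{eq:BE} gives
$e^{D(S)}\le(1+CL)(1+Ce^{D_0}L)\le1+Ce^{D_0}L$.
\end{proof}

\section{The Conditions Cannot Be Weakened}\label{sec:exact}

The counterexamples are lattice variables blurred by Gaussian noise.
They can match any prescribed variance and entropy.

\begin{lemma}\label{lem:model}
Let $\sigma,r>0$ and $0\le N\le\sigma^2$. There is a centered variable
$X=Y+\delta G$, with $Y\in r\mathbb Z$, such that $\Var X=\sigma^2$,
$N(X)=N$, and
\[
  \frac{\delta^2}{r^2}\le\frac{3N}{\sigma^2-N+r^2},\qquad
  \E X^4\le C\sigma^2(\sigma^2+r^2).
\]
\end{lemma}

\begin{proof}
Let $G'$ be another standard normal variable, and let $Y$ be the point
of $r\mathbb Z$ nearest to $\tau G'$. Its variance increases
continuously and strictly from $0$ to $\infty$ with $\tau$. For
$0\le\delta\le\sigma$, choose $\tau$ so that
$\Var Y=\sigma^2-\delta^2$. By (T1), $N(X)$ is continuous in
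$\delta>0$, and it equals $\sigma^2$ at $\delta=\sigma$. It tends to
zero with $\delta$, because $H(X)-H(\delta G)$ is at most the discrete
entropy of $Y$, which stays bounded. So some $\delta\in[0,\sigma]$
gives $N(X)=N$.

\medskip\noindent
\textbf{The bound on $\delta$.}\; Compare $Y+sG$ with the Gaussian
variable $\tau G'+sG$. Since $\abs{Y-\tau G'}\le r/2$, convexity of
relative entropy gives $D(Y+sG)\le r^2/(8s^2)$.

If $\delta\ge r$, then $N\ge\sigma^2(1-r^2/(4\delta^2))\ge3\sigma^2/4$
and $\sigma^2-N+r^2\le5\sigma^2r^2/(4\delta^2)$, which suffices. Let
$0<\delta<r$. The ratio $N(Y+sG)/s^2=e^{2I(Y;Y+sG)}$ is nonincreasing
in $s$, so
\[
  \frac N{\delta^2}\ge\frac{N(Y+rG)}{r^2}
  \ge e^{-1/4}\,\frac{\sigma^2-\delta^2+r^2}{r^2}
  \ge\frac{\sigma^2+r^2}{3r^2}.
\]

\medskip\noindent
\textbf{The fourth moment.}\; If $\tau\ge r$, then $\E Y^4\le C\tau^4$
and $\E Y^2\ge\tau^2/4$. If $\tau<r$, then
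$\Prob(\abs Y\ge(j+1)r)\le e^{-j^2/2}\Prob(Y\ne0)$ for $j\ge0$, so
$\E Y^4\le Cr^2\E Y^2$. Finally, $\E X^4\le8\E Y^4+24\sigma^4$.
\end{proof}

Apply the lemma with a common $r$ to data $(\sigma_k,N_k)$ with
$\sum\sigma_k^2=1$, and put $K=\sum N_k/(\sigma_k^2-N_k+r^2)$. The sum
$S'$ of the resulting independent variables is a lattice variable plus
a Gaussian of variance at most $3r^2K$. Evaluate its characteristic
function at $2\pi/r$ and use Pinsker's inequality to get
\begin{equation}\label{eq:low1}
  \sqrt{2D(S')}\ge e^{-6\pi^2K}-e^{-2\pi^2/r^2}.
\end{equation}
For $r\le1$, the density of $G$ modulo $r$ is at most $2/r$, while the
entropy of $S'$ modulo $r$ is at most $\frac12\log(6\pi er^2K)$. Data
processing gives
\begin{equation}\label{eq:low2}
  D(S')\ge\tfrac12\log(1/K)-C .
\end{equation}

\begin{theorem}[Exactness]\label{thm:exact}
\leavevmode
\begin{enumerate}
\item[(i)] Suppose that an array has the Lindeberg scale $r_n$ and that
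  $K_n(r_n)\not\to\infty$. Then there is an array with the same
  variances, the same entropies and the same Lindeberg scale whose sums
  satisfy $D(S_n')\not\to0$.
\item[(ii)] Let $\sigma_{nk}>0$ satisfy $\sum_k\sigma_{nk}^2=1$ and
  $\max_k\sigma_{nk}\to0$, and let $0\le N_{nk}\le\sigma_{nk}^2$. Then
  $D(S_n)\to0$ for every Lindeberg array with these variances and
  entropy powers if and only if~\eqref{eq:criterion} holds.
\end{enumerate}
\end{theorem}

\begin{proof}
\textbf{(i):}\; Use Lemma~\ref{lem:model} with $r=r_n$ in row $n$.
By~\eqref{eq:low1}, $D(S_n')\not\to0$. Every centered variable
satisfies $\E[X^2;\abs X>\sigma/2]\ge3\sigma^2/4$. So the summands with
$\sigma_{nk}>Mr_n$ have total variance at most
$\frac43\Lambda_n(Mr_n/2)$. For the other summands use the fourth
moment bound. For $M\ge1$, the new array satisfies
\[
  \Lambda_n'(M^2r_n)\le\tfrac43\Lambda_n(Mr_n/2)+C/M^2 ,
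\]
so $r_n$ is a Lindeberg scale for it.

\medskip\noindent
\textbf{(ii):}\; Each $K_n$ is nonincreasing. Hence~\eqref{eq:criterion}
gives $K_n(r_n)\to\infty$ for every $r_n\to0$, and
Theorem~\ref{thm:lind} applies.

If~\eqref{eq:criterion} fails, there are $n_1<n_2<\cdots$ such that
$K_{n_j}(1/j)$ is bounded. For $n_j\le n<n_{j+1}$ put
$r_n=\max\{1/j,\ \max_k\sigma_{nk}\}$, and use Lemma~\ref{lem:model}.
The fourth moments in row $n$ sum to at most $Cr_n^2$, so Lindeberg's
condition holds. By~\eqref{eq:low1}, $D(S_{n_j}')\not\to0$.
\end{proof}

\begin{example}[Sharpness of the entropy term in Theorem~\ref{thm:BE}]
Take $n$ summands from Lemma~\ref{lem:model} with $\sigma^2=r^2=1/n$
and $N=e^{-2D_0}/n$. Then $L$ has order $n^{-1/2}$, and both $K$ and
$\kappa$ have order $ne^{-2D_0}$. By~\eqref{eq:low1}
and~\eqref{eq:low2},
\[
  \sqrt{2D(S')}\ge e^{-C\kappa}-e^{-2\pi^2n},\qquad
  D(S')\ge\tfrac12\log(1/\kappa)-C .
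\]
Letting $n\to\infty$ with $ne^{-2D_0}$ fixed shows that the second term
of~\eqref{eq:BE} has the right form for both large and small $\kappa$.
Choosing $n=\lceil ce^{2D_0}\rceil$ with a small $c$ gives $D(S')\ge1$
and $L\le Ce^{-D_0}$ for large $D_0$. So the factor $e^{D_0}$ in
Corollary~\ref{cor:BCG} cannot be replaced by $o(e^{D_0})$.
\end{example}

\begin{example}[Bounded densities do not suffice]\label{ex:osc}
For $k\le n$, let $X_{nk}=(\epsilon_k+G_k/\sqrt n)/\sqrt{n+1}$, where
the $\epsilon_k$ are random signs, the $G_k$ are standard normal, and
all are independent. Then $S_n$ has the law of
$(\sum\epsilon_k+G)/\sqrt{n+1}$. Its densities are uniformly bounded
and have variance one, so they satisfy the Orlicz condition
of~\cite{G26}.

At the frequency $\pi\sqrt{n+1}$, the modulus of the characteristic
function of $S_n(Q)$ tends to $e^{-\pi^2\abs Q/2}$. Hence $\Delta(Q)>0$
for every window. Theorem~\ref{thm:BE}, applied to the normalized
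window sum, has $\kappa\ge c\abs Q$ and gives
$e^{2\Delta(Q)}\le C/\abs Q$. Thus the zero in
Theorem~\ref{thm:windows}(iii) cannot be replaced by finiteness.
\end{example}

\section{Conclusion}\label{sec:conclusion}

Entropy power measured at a fixed scale is superadditive up to an
absolute constant, for any number of independent summands
(Theorem~\ref{thm:main}). This controls the fine structure of a sum
through its individual terms, which is the information that weak
convergence lacks. For real Lindeberg arrays it yields the weakest
condition on variances and entropies that guarantees entropy
convergence (Theorem~\ref{thm:exact}). A particular array may converge
without meeting that condition, and Theorem~\ref{thm:windows}
characterizes the individual arrays that converge on every window.

We have not determined the best constant in Theorem~\ref{thm:main}.
Gaussian summands show that $c\le1$. If $c=1$ is admissible, the
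inequality would contain the entropy power inequality and Stam's
inequality on the line in their sharp forms.

\end{document}
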